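# Finding the Closest Gaussian State from Its Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arulandu, Chen, Chen, Li and Ma proved that, from $(n+1)^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(1+\log\log E)$ copies of an arbitrary $n$-mode bosonic state, one can find a pure Gaussian state whose fidelity is within $\epsilon$ of the best. Here $E$ bounds the photon number of a closest Gaussian state. We give a short proof from textbook facts. It uses neither sum-of-squares list decoding nor tensor optimization, and it removes the doubly exponential dependence on $1/\epsilon$ from the runtime. The main observation is that first-order optimality confines the moments of the closest Gaussian state to a thin ellipsoid, which can be measured and inside which one can guess at random. The same optimality condition gives a short proof of their high-fidelity theorem.

## 1 Introduction

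A pure Gaussian state is the usual first approximation to a bosonic system. Agnostic tomography asks for the best such approximation when nothing is promised about the system. Let $\mathcal G$ be the set of pure $n$-mode Gaussian states, and for a state $\rho$ put
$$\mathrm{opt}=1-\sup_{\varphi\in\mathcal G}\langle\varphi|\rho|\varphi\rangle .$$
Given copies of $\rho$, the learner must output $\hat\psi\in\mathcal G$ with $1-\langle\hat\psi|\rho|\hat\psi\rangle\le\mathrm{opt}+\epsilon$.

### 1.1 Results

We reprove both learning theorems of Arulandu et al. [ACCLM26]. The first is their main result (§4.3 there).

**Theorem 1.1** (Arbitrary fidelity; informal, see Theorem 4.10). *If a closest Gaussian state has mean photon number at most $E$, then $(n+1)^{\mathrm{poly}(1/\epsilon)}+\mathrm{poly}(n/\epsilon)\,\tilde O(1+\log\log E)$ copies and time suffice. The algorithm uses only Gaussian unitaries, heterodyne measurements and photon counting.*

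The runtime in [ACCLM26] has an additional factor $\exp(\exp(\mathrm{poly}(1/\epsilon)))$. The second theorem is from their §3.4.

**Theorem 1.2** (High fidelity; informal, see Theorem 3.1). *If also $\mathrm{opt}$ is below a universal constant, then $\tilde O(n^2(\log\log E+1/\epsilon))$ copies and polynomial time suffice.*

Sections 3 and 4 are independent. We do not revisit the lower bounds of [ACCLM26], or its learner restricted to Gaussian measurements.

### 1.2 Techniques

The earlier proof of Theorem 1.1 calls the sum-of-squares covariance decoder of [IK22] in every round, and prunes its lists with dimension-free comparisons of Gaussian bases. It then performs tomography on a truncated Fock space, applies the tensor reduction of [BBK+25], and solves a convex program at each point of a net. Two ideas replace these tools.

**One clean sample tests all the others.** Two centered heterodyne outcomes of a pure Gaussian state of energy $\mathcal E$ can both have length about $\sqrt{\mathcal E}$. Yet their symplectic product is only about $\sqrt{\mathcal E}$, rather than $\mathcal E$. We divide every sample by its symplectic product with one sample that we hope is uncorrupted. The second-moment matrix of the results gives a basis in which the energy is $\mathrm{poly}(n/\epsilon)\sqrt{\mathcal E}$. Since we allow factors of $n$ here, pruning needs only an uncertainty inequality for one pair of quadratures.

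**Optimality confines the moments.** A closest Gaussian state $\psi$, of fidelity $F$, satisfies $\langle K\psi|\rho\psi\rangle=F\langle K\psi|\psi\rangle$ for every quadratic operator $K$. By Cauchy–Schwarz, its moments lie in an ellipsoid that is determined by $\rho$ and has only $\mathrm{poly}(1/\epsilon)$ long axes. A random guess therefore succeeds with probability $e^{-\mathrm{poly}(1/\epsilon)}$. With heterodyne data, each correct guess halves the distance to the vacuum, and $O(\log(2n/\epsilon))$ guesses remove the factors of $n$. With photon-counting data, one more guess finishes.

### 1.3 Related work

**Bosonic learning.** Iterative unsqueezing is due to Bittel et al. [BMEM25]. From [ACCLM26] we keep the plan of unsqueezing along a list and pruning it by a photon-number test and a packing bound. We also keep their robust warm start for high fidelity. None of their lemmas is assumed. The formula that recovers a pure covariance in Section 2.2 appears in Pan et al. [PZCP26].

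**Agnostic tomography.** The optimality condition is a bosonic form of the Brillouin condition of Hartree–Fock theory. Paul, Zhao and Dai [PZD26] study it for Slater determinants, and they also search the top eigenspace of a reduced density matrix. The update in Section 3 parallels local optimization for product states [BBK+25]. Testing samples by symplectic products is inspired by stabilizer learning, as in [CGYZ25].

**Robust statistics.** Reducing list-decodable mean estimation to a low-dimensional subspace is an established strategy [CMY20, DKK+20]. The weights in Lemma 4.7 are a regularized form of Tyler's estimator [Tyl87].

## 2 Preliminaries

The letters $C,c$ denote positive universal constants. An unmarked matrix norm is the operator norm. As in [ACCLM26], time counts real arithmetic operations, and matrix decompositions, Gaussian unitaries and measurements have polynomial cost. Every subroutine uses fresh copies.

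### 2.1 Gaussian states and frames

Let $R=(q,p)$ be the quadratures, with $[R_j,R_k]=i\Omega_{jk}$ and $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The annihilation operators are $a=JR$, where $J=(I\ \ iI)/\sqrt2$. Note that $JJ^\dagger=I$ and $JJ^\top=0$. The photon number $N$ satisfies $|R|^2=2N+n$.

A Gaussian state has a mean $m$ and a covariance $V$, and the vacuum has $(m,V)=(0,I)$. A Gaussian unitary acts by $R\mapsto SR+b$ with $S$ symplectic, and sends $(m,V)$ to $(Sm+b,SVS^\top)$. We use the following standard facts (see [Ser17] for background).

- A matrix $V\succ0$ is a pure covariance exactly when $\Omega V\Omega^\top=V^{-1}$. Its eigenvalues then come in pairs $\lambda,1/\lambda$. The map $R\mapsto V^{-1/2}(R-m)$ is a Gaussian unitary taking the state to the vacuum.
- (Williamson.) For $H\succ0$ there is a symplectic $S$ such that $\Delta=SHS^\top$ is diagonal and commutes with $\Omega$. Moreover $\|\Delta\|=\|H^{1/2}\Omega H^{1/2}\|$.
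- Heterodyne measurement of $\rho$ returns $x\in\mathbb R^{2n}$, and $z=Jx$ has density $\pi^{-n}\langle z|\rho|z\rangle$, where $a|z\rangle=z|z\rangle$. For a Gaussian state, $x\sim\mathcal N(m,(V+I)/2)$.
- A Gaussian state has $\langle N\rangle=\frac14(\operatorname{tr}V-2n)+\frac12\|m\|^2$ and $\operatorname{Var}N=\frac18(\operatorname{tr}V^2-2n)+\frac12m^\top Vm$.

Define the *energy* and the *size* of $\varphi\in\mathcal G$ by
$$\mathcal E=\langle|R|^2\rangle=\tfrac12\operatorname{tr}V+\|m\|^2,\qquad s=\max\{\|m\|^2,\|V-I\|_F\}.$$
Summing over eigenvalue pairs gives $\|V-I\|_F\le\operatorname{tr}V$, $\ \operatorname{tr}V-2n\le\frac12\|V-I\|_F^2$ and $\operatorname{tr}V^2-2n\le2\|V-I\|_F^2$. Hence
$$s\le2\mathcal E,\qquad 1-|\langle0|\varphi\rangle|^2\le\langle N\rangle\le s+s^2,\qquad\|(N+2)\varphi\|\le3(1+s)^2.\tag{1}$$

Throughout, $\psi\in\mathcal G$ is a fixed maximizer of the fidelity and $F=\langle\psi|\rho|\psi\rangle$. A *frame* is a Gaussian unitary $G$. Working in it means replacing $\rho$ by $G\rho G^\dagger$ and $\psi$ by $G\psi$, which is still a maximizer. The symbols $m,V,\mathcal E,s$ refer to $\psi$ in the current frame, and $\mathcal E_G$ is its energy in frame $G$.

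Let $P$ and $Q$ be the heterodyne densities of $\rho$ and $\psi$. By the Fuchs–van de Graaf inequality, $d_{\rm TV}(P,Q)\le\sqrt{1-F}$.

The fidelity of a known $\varphi\in\mathcal G$ with $\rho$ is the probability of counting no photons in a frame where $\varphi$ is the vacuum. So $O(t^{-2}\log(1/\delta))$ copies estimate it to within $t$, with probability $1-\delta$.

### 2.2 Moments

For $r\in\{1,2\}$ and $\mathbf i\in[n]^r$, write $a_{\mathbf i}=a_{i_1}\cdots a_{i_r}$. Define
$$\mu_r=\big(\langle\psi|a_{\mathbf i}|\psi\rangle\big)_{\mathbf i}\in\mathbb C^{n^r},\qquad K_u=\sum_{\mathbf i}u_{\mathbf i}a_{\mathbf i}^\dagger\quad(u\in\mathbb C^{n^r}),$$
so that $\langle K_u\psi|\psi\rangle=u^\dagger\mu_r$. With the convention $0/0=0$,
$$\sum_{\mathbf i}a_{\mathbf i}^\dagger(N+r)^{-r}a_{\mathbf i}=\frac{N\cdots(N-r+1)}{N^r}\preceq I,\qquad\text{and so}\qquad\|K_u(N+r)^{-r/2}\|\le\|u\|.\tag{2}$$

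The two moments determine $\psi$. Indeed $\mu_1=Jm$, and $M:=\mu_2-\mu_1\mu_1^\top=\frac12JVJ^\top$. Therefore
$$Y:=2\begin{pmatrix}\operatorname{Re}M&\operatorname{Im}M\\ \operatorname{Im}M&-\operatorname{Re}M\end{pmatrix}=\frac{V-\Omega V\Omega^\top}2=\frac{V-V^{-1}}2,$$
and $V=f(Y)$ for $f(y)=y+\sqrt{1+y^2}$.

Now let $\hat Y$ be any real symmetric matrix with $\Omega\hat Y\Omega^\top=-\hat Y$. Since $f(-y)=1/f(y)$, the matrix $f(\hat Y)$ is a pure covariance. Since $f$ is 2-Lipschitz,
$$\|f(\hat Y)-V\|_F\le2\|\hat Y-Y\|_F.\tag{3}$$

**Lemma 2.1** (Reconstruction). *Let $s\le D$ and $\eta\le1$. From vectors with $\|\hat\mu_r-\mu_r\|\le\eta D^{r/2}$ for $r=1,2$, one can compute a pure Gaussian state $(\hat m,\hat V)$ with $\|\hat m-m\|^2\le2\eta^2D$ and $\|\hat V-V\|_F\le23\eta D$.*

*Proof.* Solve $J\hat m=\hat\mu_1$, and let $\hat M$ be the symmetric part of $\hat\mu_2-\hat\mu_1\hat\mu_1^\top$. Then $\|\hat M-M\|_F\le4\eta D$, so the corresponding $\hat Y$ has $\|\hat Y-Y\|_F\le4\sqrt8\,\eta D$. Take $\hat V=f(\hat Y)$ and apply (3). ∎

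### 2.3 First-order optimality

Let $\mathcal T$ be the span of the one- and two-photon states. For $\theta\in\mathcal T$, let $K(\theta)$ be the polynomial in $a^\dagger$ with $K(\theta)|0\rangle=\theta$.

**Lemma 2.2** (Optimality). *For every polynomial $K$ of degree at most two in $a,a^\dagger$,*
$$\langle K\psi|\rho\psi\rangle=F\langle K\psi|\psi\rangle.$$
*In particular, $F\,u^\dagger\mu_r=\langle K_u\psi|\rho\psi\rangle$.*

*Proof.* Changes of frame preserve this class of polynomials, so assume $\psi=|0\rangle$. For $\theta\in\mathcal T$ and real $t$, the state $e^{t(K(\theta)-K(\theta)^\dagger)}|0\rangle=|0\rangle+t\theta+o(t)$ is Gaussian. Optimality gives $\operatorname{Re}\langle\theta|\rho|0\rangle=0$, and likewise for $i\theta$. So $\rho|0\rangle-F|0\rangle$ is orthogonal to every vector with at most two photons, including $K|0\rangle$. ∎

## 3 Agnostic learning in the high-fidelity regime

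**Theorem 3.1.** *There is a constant $c_0>0$ with the following property. Suppose $\mathrm{opt}\le c_0$ and $\|V^{-1}\|\le\kappa$, where $\kappa\ge3$ is given. For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, a polynomial-time algorithm achieves infidelity $\mathrm{opt}+\epsilon$ with probability $1-\delta$, using*
$$\tilde O\Big(n^2\big(\log\log\kappa\cdot\log^5(1/\delta)+\epsilon^{-1}\log(1/\delta)\big)\Big)$$
*copies. With a further factor $\mathrm{poly}(n/\epsilon)$, Gaussian unitaries, heterodyne measurements and photon counting suffice.*

The factor $\log(1/\delta)$ in the second term also occurs in [ACCLM26, §3.4.4]. This section, unlike Section 4, uses two published estimators.

- **Robust estimation** ([DKK+19, Theorem 1.2], converted to parameter distance by [AAL23]). For each constant $\zeta>0$ there is a constant $\zeta'>0$ such that the following holds. Given $\tilde O(k^2\log^5(1/\delta))$ samples from a law on $\mathbb R^k$ within total variation $\zeta'$ of $\mathcal N(m,\Sigma)$, a polynomial-time algorithm finds, with probability $1-\delta$, estimates with $\|\Sigma^{-1/2}(\hat m-m)\|\le\zeta$ and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\zeta$.
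- **Classical shadows** [HKP20]. On a register of qubits, the expectations of $k$ observables of Frobenius norm at most 1 can all be estimated to within $t$, with probability $1-\delta$, from $O(t^{-2}\log(k/\delta))$ copies.

Write $\operatorname{dist}$ for the distance between unit vectors, minimized over phases.

### 3.1 Warm start

Fix a small constant $\zeta$, and take $\sqrt{c_0}\le\zeta'$. Robust estimation on heterodyne outcomes gives $\hat\Sigma$ with $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, where $\Sigma=V+I$. Let $\Delta=S\hat\Sigma S^\top$ be its Williamson form. Then
$$\|SVS^\top\|\le2\|\Delta\|\le4\|\Sigma^{1/2}\Omega\Sigma^{1/2}\|=4\|(V+I)(V^{-1}+I)\|^{1/2}\le8\|V\|^{1/2}.$$
Change frame by $S$ and repeat. After $O(1+\log\log\kappa)$ rounds, $\|V\|\le128$.

One more call now estimates $m$ and $\Sigma$ to within $O(\zeta)$, in Euclidean and Frobenius norm. By (3), $\hat V=f\big(\frac12(\hat\Sigma-\Omega\hat\Sigma\Omega^\top)\big)$ is within $O(\zeta)$ of $V$. In a frame where $(\hat m,\hat V)$ is the vacuum, $s=O(\zeta)$. So $\operatorname{dist}(\psi,|0\rangle)=O(\sqrt\zeta)$ by (1).

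### 3.2 Refinement

Up to phase, every pure Gaussian state has a Bargmann form $\varphi_\theta=e^{K(\theta)}|0\rangle/\|e^{K(\theta)}|0\rangle\|$ with $\theta\in\mathcal T$, and every such normalizable vector is Gaussian. By (2), $\|K(\theta)\chi\|\le2\|\theta\|\,\|(N+2)\chi\|$. Hence $\|K(\theta)^j|0\rangle\|\le(4\|\theta\|)^jj!$, and summing the exponential series gives
$$\big\|(N+2)(\varphi_\theta-|0\rangle-\theta)\big\|=O(\|\theta\|^2)\qquad(\|\theta\|\le1/8).\tag{4}$$

Conversely, if $d=\operatorname{dist}(\varphi_\theta,|0\rangle)\le1/2$, then $\|\theta\|=O(d)$. To see this, split $\theta=\theta_1+\theta_2$ by photon number. The one- and two-photon parts of $\varphi_\theta/\langle0|\varphi_\theta\rangle$ are $\theta_1$ and $\theta_2+\frac12K(\theta_1)^2|0\rangle$, and both have norm $O(d)$.

**Lemma 3.2** (Contraction). *Let $g$ be the projection of $\rho|0\rangle$ onto $\mathcal T$, and let $\hat g\in\mathcal T$ satisfy $\|\hat g-g\|\le\eta$. If $\eta$, $\mathrm{opt}$ and $d=\operatorname{dist}(\psi,|0\rangle)$ are at most $c$, then $\operatorname{dist}(\varphi_{\hat g},\psi)\le d/2+C\eta$.*

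*Proof.* Write $\psi=\varphi_\theta$ with $\|\theta\|=O(d)$, and set $\xi=|0\rangle-\psi$. By (4), $\|(N+2)\xi\|=O(d)$. The operator $\rho'=\rho-F|\psi\rangle\langle\psi|$ has norm $O(\sqrt{\mathrm{opt}})$. For a unit vector $u\in\mathcal T$, Lemma 2.2 says $\langle K(u)\psi|\rho'\psi\rangle=0$. Therefore
$$\langle u|\rho'|0\rangle=\langle u|\rho'\xi\rangle+\langle K(u)\xi|\rho'\psi\rangle=O(d\sqrt{\mathrm{opt}}).$$
Since $\rho|0\rangle=F\langle\psi|0\rangle\psi+\rho'|0\rangle$, equation (4) gives $g=\theta+O(d^2+d\sqrt{\mathrm{opt}})$. By (4) again, $\|\varphi_{\hat g}-\varphi_\theta\|=O(d^2+d\sqrt{\mathrm{opt}}+\eta)$. ∎

*Proof of Theorem 3.1.* Run the warm start. Then repeat the following $O(\log(2/\epsilon))$ times: estimate $g$ to accuracy $\eta=c\sqrt\epsilon$, and move to a frame where $\varphi_{\hat g}$ is the vacuum. By Lemma 3.2, the last state $\hat\psi$ is within $O(\eta)$ of $\psi$.

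In a frame where $\psi=|0\rangle$, we have $\hat\psi=|0\rangle+\theta+O(\eta^2)$ up to phase, with $\theta\in\mathcal T$ and $\|\theta\|=O(\eta)$. Since $\langle\theta|\rho|0\rangle=0$, its fidelity is at least $F-O(\eta^2)\ge F-\epsilon$.

It remains to estimate $g$. Its $O(n^2)$ real coordinates are expectations of observables of Frobenius norm at most 1, supported on at most two photons. Replace all higher photon numbers by one flag state and encode the result in qubits. Classical shadows with $t=c\eta/n$ then use $\tilde O(n^2\epsilon^{-1}\log(1/\delta))$ copies. Dividing $\delta$ among all calls gives the stated bound.

Alternatively, (4) gives $\langle\varphi_{tu}|\rho|\varphi_{tu}\rangle=\langle0|\rho|0\rangle+2t\operatorname{Re}\langle u|g\rangle+O(t^2)$ for unit $u\in\mathcal T$. So $g$ can also be obtained from $O(n^2)$ fidelity estimates of accuracy $t^2$, which proves the last claim. ∎

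## 4 Agnostic learning in the low-fidelity regime

Assume $F\ge\alpha$ for a known $\alpha\in(0,1]$. We first reduce the energy to $\mathrm{poly}(n/\alpha)$, then reduce the size to $O(1/\alpha)$, and finally guess $\psi$.

### 4.1 Unsqueezing to polynomial energy

**The unsqueezing step.** Set $p=\alpha^2/4$ and $k=\lceil8n/p\rceil$.

1. Draw independent vectors $y,w_1,\dots,w_k$, each the difference of two heterodyne outcomes. Draw one further outcome $x$.
2. Form the matrix
$$H=\sum_{i=1}^k\frac{w_iw_i^\top}{(w_i^\top\Omega y)^2}.$$
3. Compute its Williamson form $\Delta=SHS^\top$, and change frame by $R\mapsto S(R-x)$.

Since $P$ is a density, $H$ is almost surely well defined and positive definite.

**Lemma 4.1** (One step). *With probability at least $\alpha^3/32$, the new energy is at most $\Lambda\sqrt{\mathcal E}$, where $\Lambda=(2n/\alpha)^{C}$.*

*Proof.* For the analysis, mark each outcome *clean* with probability $\min\{1,Q/P\}$, evaluated at that outcome. An outcome is clean with probability $1-d_{\rm TV}(P,Q)\ge\alpha/2$. Given that it is clean, its density is at most $2Q/\alpha$.

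Call a difference clean if both of its outcomes are. This has probability at least $p$. A clean difference $w$ has density at most $1/p$ times that of $\mathcal N(0,\Sigma)$, where $\Sigma=V+I$. So for every fixed $v\neq0$,
$$\Pr\big[\,|v^\top w|<t\|\Sigma^{1/2}v\|\,\big]\le t/p.\tag{5}$$

By Chebyshev's inequality, at least $2n$ of the $w_i$ are clean with probability at least $1/2$. So with probability at least $\alpha^3/16$, this holds and $x,y$ are clean too. Condition on such a pattern of marks, and relabel so that $w_1,\dots,w_{2n}$ are clean. The vectors remain independent.

Put $t=p/(8k)$ and $\Sigma'=S\Sigma S^\top$. Each of the following four statements fails with probability at most $kt/p=1/8$.

**(a)** $\operatorname{tr}(H\Omega\Sigma\Omega^\top)\le k/t^2$. Apply (5) to $y$ with $v=\Omega^\top w_i$, for every $i\le k$, whether or not $w_i$ is clean. Each term of the trace is then at most $1/t^2$.

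**(b)** $(w_i^\top\Omega y)^2\le8\mathcal E/t^2$ for all $i\le2n$. Each of these squares has mean at most $p^{-2}\operatorname{tr}(\Sigma\Omega\Sigma\Omega^\top)$. By purity,
$$\operatorname{tr}(\Sigma\Omega\Sigma\Omega^\top)=\operatorname{tr}\big((V+I)(V^{-1}+I)\big)=4n+2\operatorname{tr}V\le8\mathcal E.$$
Now use Markov's inequality.

**(c)** $\sum_{i\le2n}w_iw_i^\top\succeq\frac{t^2}{2n}\Sigma$. Consider the square matrix with columns $\Sigma^{-1/2}w_i$. By (5), each column is at distance at least $t$ from the span of the others. The row norms of the inverse matrix are the reciprocals of these distances (as in [TV10]). So the inverse has squared norm at most $2n/t^2$.

**(d)** $\|S(x-m)\|^2\le\operatorname{tr}\Sigma'/t$. Since $x$ is independent of $S$, the left side has conditional mean at most $\operatorname{tr}\Sigma'/\alpha$. Use Markov's inequality again.

Suppose all four hold. By (b) and (c), $\Sigma\preceq16n\mathcal Et^{-4}H$, so
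$$\Sigma'_{jj}\le16n\mathcal Et^{-4}\Delta_{jj}.$$
Since $S$ is symplectic and $\Delta$ commutes with $\Omega$, the trace in (a) equals $\operatorname{tr}(\Delta\Sigma')$. Hence
$$\Sigma'_{jj}\le kt^{-2}/\Delta_{jj}.$$
Multiplying the two bounds gives $\Sigma'_{jj}\le4t^{-3}\sqrt{nk\mathcal E}$. By (d), the new energy is at most $2\operatorname{tr}\Sigma'/t\le\Lambda\sqrt{\mathcal E}$. ∎

Repeating the step produces a growing list of frames, which we must prune. Fix a cutoff $h$. For a frame $G$, put $R_G=G^\dagger RG$, and let $\Pi_G$ be the spectral projector onto $|R_G|^2\le h$. Photon counting in frame $G$ measures $\Pi_G$.

**Lemma 4.2** (Overlapping frames are close). *Write $R_{G'}=SR_G+b$. If $\|\Pi_G\Pi_{G'}\|\ge\gamma>0$, then*
$$h\|S\|^2+\|b\|^2\le200\,h^3/\gamma^6.\tag{6}$$

*Proof.* Choose unit vectors $\varphi,\chi$ in the ranges of $\Pi_G,\Pi_{G'}$ with $|\langle\varphi|\chi\rangle|\ge\gamma$. Both are Schwartz functions. Choose real unit vectors $u,v$ with $u^\top S\Omega v=\|S\|$. Then $X=v^\top R_G$ and $X'=u^\top R_{G'}$ satisfy
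$$[X',X]=i\|S\|,\qquad\|X\varphi\|\le\sqrt h,\qquad\|X'\chi\|\le\sqrt h.$$
Thus $[X',\arctan(X/\sqrt h)]=i\|S\|\sqrt h\,(X^2+h)^{-1}$. The expectation of this commutator in $\chi$ has modulus at most $2\cdot\sqrt h\cdot\pi/2$. By Cauchy–Schwarz,
$$\gamma^2\le\langle\varphi|X^2+h|\varphi\rangle\,\langle\chi|(X^2+h)^{-1}|\chi\rangle\le2\pi h/\|S\|.$$
Also $b\langle\varphi|\chi\rangle=\langle\varphi|R_{G'}\chi\rangle-S\langle R_G\varphi|\chi\rangle$. This gives $\gamma\|b\|\le(1+\|S\|)\sqrt h\le2\|S\|\sqrt h$. The two bounds imply (6). ∎

**Lemma 4.3** (Pruning). *Suppose we are given a number $A$ and $\ell$ frames, one of which has energy at most $A$. Using $O(\ell\alpha^{-2}\log(\ell/\delta))$ copies, we can select at most $8/\alpha$ of them so that, with probability $1-\delta$, one has energy at most $C\alpha^{-9}A^3$.*

*Proof.* Put $h=16A/\alpha$ and $\gamma=\alpha/8$. Estimate each $\operatorname{tr}(\rho\Pi_G)$ to within $\alpha/8$. Go through the frames $G$ whose estimate is at least $3\alpha/8$. Keep $G$ unless (6) holds for some $G'$ already kept. Abort if more than $8/\alpha$ frames are kept. Assume from now on that all estimates are accurate.

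If $\mathcal E_G\le A$, Markov's inequality gives $\|(I-\Pi_G)\psi\|^2\le\alpha/16$. Then
$$\sqrt\alpha\le\|\rho^{1/2}\psi\|\le\sqrt{\operatorname{tr}(\rho\Pi_G)}+\sqrt\alpha/4.$$
So $\operatorname{tr}(\rho\Pi_G)\ge9\alpha/16$, and $G$ passes the test. Either $G$ is kept, or some kept $G'$ has
$$\mathcal E_{G'}\le2\big(\|S\|^2\mathcal E_G+\|b\|^2\big)\le400h^3/\gamma^6.$$

Suppose $j$ frames are kept. Each has $\operatorname{tr}(\rho\Pi_G)\ge\alpha/4$, and distinct ones have $\|\Pi_G\Pi_{G'}\|<\gamma$ by Lemma 4.2. The sum of their projectors has the same norm as the block matrix $(\Pi_G\Pi_{G'})$, which is at most $1+j\gamma$. Hence $j\alpha/4\le1+j\alpha/8$, so $j\le8/\alpha$ and we do not abort. ∎

**Proposition 4.4** (Unsqueezing). *Suppose $\langle\psi|N|\psi\rangle\le E$ with $E\ge3$, and put $T=\lceil\log_{4/3}\ln E\rceil$. With $\mathrm{poly}(n/\alpha)\,T\log^2(T/\delta)$ copies and time, we can find at most $8/\alpha$ frames such that, with probability $1-\delta$, one has size at most $D_1=(2n/\alpha)^{C}$.*

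*Proof.* Start with the identity frame and the energy bound $A=3nE$, and run $T$ phases. In a phase, make $O(\alpha^{-6}\log(T/\delta))$ independent attempts from each listed frame. Each attempt consists of two consecutive unsqueezing steps. By Lemma 4.1, one of the resulting frames has energy at most $\Lambda^{3/2}A^{1/4}$, except with probability $\delta/(2T)$.

Prune with the same failure probability. The new energy bound is $\Lambda_1A^{3/4}$, where $\Lambda_1=C\alpha^{-9}\Lambda^{9/2}$. After $T$ phases it is at most $\Lambda_1^4(3nE)^{(3/4)^T}\le9n\Lambda_1^4$. Finally use $s\le2\mathcal E$. ∎

### 4.2 Enclosing the moments

For $0<\tau\le1$, an *$(L,\tau)$-enclosure* of a vector $\mu$ is a Hermitian matrix $\Gamma$ with
$$\|\Gamma\|_F\le2,\qquad\mu\mu^\dagger\preceq L(\Gamma+\tau I).$$

**Lemma 4.5** (Guessing). *Given an $(L,\tau)$-enclosure of $\mu$, we can sample a vector $\hat\mu$ that satisfies $\|\hat\mu-\mu\|^2\le3L\tau$ with probability at least $(\tau/9)^{4/\tau^2}$.*

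*Proof.* Let $W$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $\tau$. Then $\dim W\le4/\tau^2$. The component of $\mu$ orthogonal to $W$ has squared norm at most $2L\tau$, and $\|\mu\|^2\le3L$.

Draw $\hat\mu$ uniformly from the ball of radius $3\sqrt L$ in $W$. This ball contains the ball of radius $\sqrt{L\tau}$ around the projection of $\mu$. The ratio of their volumes is $(\tau/9)^{\dim W}$. ∎

We obtain enclosures from Lemma 2.2 in two ways. Photon counting allows any $\tau$, but has a large $L$.

**Lemma 4.6** (Enclosure by photon counting). *Let $s\le D$ with $D\ge1$, and let $r\in\{1,2\}$. With $\mathrm{poly}(n/\tau)$ copies and time, we can find a $(144D^4/\alpha,\ \tau)$-enclosure of $\mu_r$ with probability $0.9$.*

*Proof.* Define $\Gamma\succeq0$ by
$$u^\dagger\Gamma u=\operatorname{tr}\big(\rho K_u(N+r)^{-r}K_u^\dagger\big)=\|\rho^{1/2}K_u(N+r)^{-r/2}\|_F^2.$$
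By (2), $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le1$. Since $\|\rho^{1/2}\psi\|^2=F$, Lemma 2.2, Cauchy–Schwarz and (1) give
$$F|u^\dagger\mu_r|^2\le\|\rho^{1/2}K_u\psi\|^2\le u^\dagger\Gamma u\cdot\|(N+r)^{r/2}\psi\|^2\le144D^4\,u^\dagger\Gamma u.$$
So any Hermitian estimate of $\Gamma$ with Frobenius error at most $\tau$ is an enclosure.

Let $v\in\mathbb C^n$ be a unit vector, and let $N_v$ be the photon number in mode $v$. For $u=v^{\otimes r}$, the value $u^\dagger\Gamma u$ is the mean of $N_v\cdots(N_v-r+1)/N^r\in[0,1]$. A passive unitary followed by photon counting samples this variable. The matrix $\Gamma$ is supported on symmetric tensors, so polarization writes each entry as a combination of $O(1)$ such values with bounded coefficients. Hoeffding's inequality finishes the proof. ∎

Heterodyne data give $L$ of the right order, with a $\tau$ that is small when $D$ is large.

**Lemma 4.7** (Enclosure by heterodyne measurement). *Let $s\le D$ with $D\ge3$, and let $r\in\{1,2\}$. With $\mathrm{poly}(n,D)$ copies and time, we can find an $(18D^r/\alpha,\ 3/D)$-enclosure of $\mu_r$ with probability $0.9$.*

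*Proof.* Put $Z=z^{\otimes r}\in\mathbb C^d$, where $d=n^r$. Insert the coherent-state resolution of the identity into Lemma 2.2:
$$F\,u^\dagger\mu_r=\pi^{-n}\int u^\dagger Z\,\langle\psi|z\rangle\langle z|\rho|\psi\rangle\,dz.$$
Since $|\langle z|\rho|\psi\rangle|^2\le F\langle z|\rho|z\rangle$, we get $\sqrt F\,|u^\dagger\mu_r|\le\int|u^\dagger Z|\sqrt{PQ}$. For any matrix $A\succ0$, Cauchy–Schwarz then gives
$$F\mu_r\mu_r^\dagger\preceq\mathbb E_Q[Z^\dagger AZ]\cdot\mathbb E_P\frac{ZZ^\dagger}{Z^\dagger AZ}.\tag{7}$$

*Choosing $A$.* Draw $Z_1,\dots,Z_k$ from $P$. Let $\Gamma$ maximize, over $\Gamma\succeq0$, the concave function
$$\frac1k\sum_i\log\big(Z_i^\dagger AZ_i\big)-\frac12\|\Gamma\|_F^2-\frac{\operatorname{tr}\Gamma}D,\qquad\text{where }A=\Gamma+\frac Id.$$
Put $\Phi=\frac1k\sum_iZ_iZ_i^\dagger/(Z_i^\dagger AZ_i)$. At the maximum, the gradient $\Phi-\Gamma-I/D$ is negative semidefinite and orthogonal to $\Gamma$. Hence
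$$\Phi\preceq\Gamma+I/D,\qquad\|\Gamma\|_F^2+\operatorname{tr}\Gamma/D=\operatorname{tr}(\Gamma\Phi)\le1.$$
In particular, $\|A\|_F\le2$ and $\operatorname{tr}A\le2D$.

*The second factor of (7).* Each summand of $\Phi$ has norm at most $d$ and is $d^2$-Lipschitz in $\Gamma$. Apply Hoeffding's inequality on a $1/(4d^2D)$-net of $\{\Gamma\succeq0:\|\Gamma\|_F\le1\}$. The net has $\exp(O(d^2\log(dD)))$ points. So $k=\mathrm{poly}(n,D)$ samples ensure that, with probability $0.9$, $\Phi$ is within $1/D$ of its population value for all these $\Gamma$ at once. The second factor is then at most $\Gamma+2I/D$.

*The first factor of (7).* We have
$$\mathbb E_Q\,zz^\dagger=I+B,\qquad B=\tfrac12J(V-I)J^\dagger+\mu_1\mu_1^\dagger,\qquad\mathbb E_Q\,zz^\top=\mu_2=\tfrac12J(V-I)J^\top+\mu_1\mu_1^\top.$$
Thus $\|B\|_F\le D$ and $\|\mu_2\|\le D$. For $r=2$, Wick's formula gives
$$\mathbb E_QZZ^\dagger=\mu_2\mu_2^\dagger+(I+\mathrm{SWAP})(I+B)^{\otimes2}-2(\mu_1\mu_1^\dagger)^{\otimes2}\preceq6D\,I+2B^{\otimes2}+\mu_2\mu_2^\dagger.$$
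For both values of $r$, then, $\mathbb E_QZZ^\dagger\preceq6D^{r-1}I+B_r$ with $\|B_r\|_F\le3D^r$. The first factor is at most $6D^{r-1}\operatorname{tr}A+3D^r\|A\|_F\le18D^r$.

By (7), any Hermitian matrix within $1/D$ of $\Gamma$ in Frobenius norm is the required enclosure. The objective is 1-strongly concave and $(d^2+1)$-smooth, so projected gradient ascent finds such a matrix in polynomial time. ∎

### 4.3 Guessing the state

Set $D_0=3\cdot10^8/\alpha$.

**Lemma 4.8** (Halving). *Let $s\le D$ with $D\ge D_0$. With $\mathrm{poly}(n,D)$ copies and time, we can output a frame that has size at most $D/2$ with probability at least $\exp(-C\alpha^{-3})$.*

*Proof.* For $r=1,2$, apply Lemma 4.7, and then Lemma 4.5 with $\tau=10^{-8}\alpha\ge3/D$. With the stated probability, both guesses satisfy the hypothesis of Lemma 2.1 with $\eta=10^{-3}$. Let $(\hat m,\hat V)$ be the resulting state.

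Clip the eigenvalues of $\hat V$ to $[1/4,4]$, and call the result $V_0$. Clipping commutes with inversion, so $V_0$ is a pure covariance. Change frame by $R\mapsto V_0^{-1/2}(R-\hat m)$. The new mean has squared norm at most $8\eta^2D\le D/2$.

An eigenvalue pair $(\lambda,1/\lambda)$ of $\hat V$ with $1\le\lambda\le4$ becomes $(1,1)$. If $\lambda>4$ it becomes $(\lambda/4,4/\lambda)$, and
$$(\lambda/4-1)^2+(1-4/\lambda)^2\le2(\lambda/4-1)^2\le(\lambda-1)^2/8.$$
Therefore
$$\|V_0^{-1/2}VV_0^{-1/2}-I\|_F\le4\|V-\hat V\|_F+\frac{\|\hat V-I\|_F}{\sqrt8}\le\Big(0.092+\frac{1.023}{\sqrt8}\Big)D\le\frac D2.\qquad∎$$

**Lemma 4.9** (The last guess). *Let $s\le D_0$. With $\mathrm{poly}(n/(\alpha\epsilon))$ copies and time, we can output $\hat\psi\in\mathcal G$ that satisfies $\langle\hat\psi|\rho|\hat\psi\rangle\ge F-\epsilon/2$ with probability at least $\exp(-\mathrm{poly}(1/(\alpha\epsilon)))$.*

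*Proof.* Put $\eta=\epsilon^2/(400D_0^2)$, $L=144D_0^4/\alpha$ and $\tau=\eta^2/(3L)$. Apply Lemmas 4.6 and 4.5 for $r=1,2$. With the stated probability, both guesses have error at most $\eta$. Let $\hat\psi$ be the state given by Lemma 2.1.

We have $\|V^{-1}\|=\|V\|\le2D_0$. So the map $R\mapsto V^{-1/2}(R-m)$ takes $\psi$ to the vacuum, and takes $\hat\psi$ to a state of size at most $46\eta D_0^2\le\epsilon^2/8$. By (1), $1-|\langle\psi|\hat\psi\rangle|^2\le\epsilon^2/4$. The two states are thus within trace distance $\epsilon/2$, and their fidelities with $\rho$ differ by at most that much. ∎

### 4.4 Main result

**Theorem 4.10.** *Let $\rho$ be any $n$-mode state, and let $E\ge3$ bound the mean photon number of some closest pure Gaussian state. Given $E$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, an algorithm outputs $\hat\psi\in\mathcal G$ such that, with probability at least $1-\delta$,*
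$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le\mathrm{opt}+\epsilon.$$
*With $T=O(1+\log\log E)$, its copy count and runtime are at most*
$$(n+1)^{O(\epsilon^{-3})}\,e^{\mathrm{poly}(1/\epsilon)}\log^2(1/\delta)+\mathrm{poly}(n/\epsilon)\,T\log^2(T/\delta).$$
*It uses only Gaussian unitaries, heterodyne measurements and photon counting, on one copy at a time.*

*Proof.* If $F<\epsilon$, every output is acceptable. So assume $F\ge\alpha:=\epsilon$. If a subroutine aborts or no frame survives, output the vacuum.

Run Proposition 4.4 with failure probability $\delta/3$. A *trial* from a listed frame applies Lemma 4.8 with $D=D_1,D_1/2,\dots$ for as long as $D>D_0$. It then applies Lemma 4.9 and maps the resulting state back to the original frame.

A trial costs $\mathrm{poly}(n/\epsilon)$ and makes $O(\log(2n/\epsilon))$ halvings. From a frame of size at most $D_1$, it returns a state of fidelity at least $F-\epsilon/2$ with probability at least
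$$q=(n+1)^{-O(\epsilon^{-3})}\,e^{-\mathrm{poly}(1/\epsilon)}.$$

Run $\lceil q^{-1}\ln(3/\delta)\rceil$ trials from each listed frame. Except with probability $\delta/3$, one of them succeeds. Estimate the fidelities of all returned states to within $\epsilon/4$, with total failure probability $\delta/3$, and output the state with the largest estimate. Its fidelity is at least $F-\epsilon/2-2(\epsilon/4)=F-\epsilon$.

The trials and fidelity estimates account for the first term of the cost, and Proposition 4.4 for the second. ∎

## References

- [AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
- [ACCLM26] A. Arulandu, S. Chen, Z. Chen, J. Li, E. Ma. Finding Gaussian structure in bosonic states. arXiv:2610.06810.
- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.
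- [BMEM25] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele. Energy-independent tomography of Gaussian states. Preprint, 2025.
- [CGYZ25] S. Chen, W. Gong, Q. Ye, Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. STOC 2025.
- [CMY20] Y. Cherapanamjeri, S. Mohanty, M. Yau. List decodable mean estimation in nearly linear time. arXiv:2005.09796.
- [DKK+19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. SIAM J. Comput. 48 (2019), 742–864.
- [DKK+20] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16 (2020).
- [IK22] M. Ivkov, P. Kothari. List-decodable covariance estimation. arXiv:2206.10942.
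- [PZCP26] B.-S. Pan, Z. Zhang, S. Chen, J. Preskill. Heterodyne is all you need: optimal and robust single-copy non-adaptive Gaussian state learning. arXiv:2612.18669.
- [PZD26] N. Paul, H. Zhao, D. Dai. Learning the closest Slater determinant. arXiv:2607.20623.
- [Ser17] A. Serafini. *Quantum Continuous Variables*. CRC Press, 2017.
- [TV10] T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. Ann. Probab. 38 (2010).
- [Tyl87] D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15 (1987).
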